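# Which Tasks Have Hamilton-Jacobi-Bellman Decompositions? A Classification under Adversarial and Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Value decomposition solves a composite control task through a few scalar Bellman equations on the original state space, each supplying rewards to the next. Known results are sufficient conditions, so when one formula fails it is unclear whether another could work. In this work, we determine which ω-regular tasks, and hence which linear temporal logic (LTL) tasks, can be decomposed. Under adversarial disturbance, we prove that a task decomposes: 1) into **reach-avoid equations** if and only if a deterministic very weak automaton recognizes it, and 2) into **monotone scalar Bellman equations of any form** if and only if, in each phase of the task, one of the two players needs no memory. We give the counterpart of the first result for stochastic dynamics. In both settings, we find the least number of value functions that must be solved jointly. All the criteria are decidable. The impossibility results allow arbitrary operations on values, and they are quantitative: a task either has a decomposition of constant size or needs $\Omega(N)$ equations on systems with $N$ states.

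## 1 Introduction

Hamilton-Jacobi reinforcement learning (HJ-RL) replaces discounted sums with Bellman equations that propagate the best reward and worst penalty along a trajectory [7, 8]. Sharpless et al. [1] showed that these equations compose. Their Reach-Always-Avoid (RAA) value is a reach-avoid value whose reward contains an avoid value, and their Reach-Reach (RR) value is built from three reach values. They also observed that a logical decomposition of a task need not give a decomposition of its value. They left open how far the method extends into temporal logic, and what can be guaranteed under stochastic dynamics.

Later work has added decomposition rules [2–6], along with counterexamples to particular rules under disturbance. Such a counterexample leaves room for a different reward, more auxiliary values, or a new kind of Bellman equation. In this work, we quantify over all of these choices and find the boundary of the method.

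**The contributions are:**

1. We characterize the tasks that decompose into reach-avoid equations under adversarial and under stochastic dynamics, and construct the decompositions (Theorem 1).
2. Under adversarial dynamics, we characterize the tasks that decompose into any monotone scalar Bellman equations (Theorem 2).
3. For every task, we find how many value functions must be coupled (Theorem 3). This number is unbounded over LTL even for deterministic dynamics (Proposition 1).
4. We show that every excluded scheme fails on a system whose size is linear in the size of the scheme (Theorem 4).

## 2 Related Works

**Value Decomposition in HJ Methods.** The one-player rules of [1] are extended to large families of formulas in [2, 3]. For continuous-time games, Hirsch et al. decompose the RAA and RR values [4] and introduce a generalized reach-avoid primitive [6]. The closest work is [5], which proves a two-player composition rule under a monotonicity assumption and shows that the rule can fail without it. We work in discrete time, as in [1], and obtain conditions that are necessary as well as sufficient.

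**Linear versus Branching Time.** A Boolean decomposition for deterministic dynamics is essentially a CTL formula. Maidl [9] characterized the common fragment of LTL and universal CTL using nondeterministic very weak automata. Bojańczyk [10] showed that full CTL expresses more LTL properties, and CTL with past is treated in [11]. Inexpressibility results for particular objectives appear in [12] and, for games, in [13]. Theorem 1(a) is a game analogue of Maidl's theorem that permits negation and real values. The view of nested operators as a cascade comes from [14]. Our Lemma 2 is in the spirit of Jónsson's lemma [15], and our Lemma 6 uses a tower of models in the style of [12].

**Memory in Games.** Colcombet, Fijalkow and Horn [16] identified the memory needed for a safety objective with the width of its residuals. Ohlmann [17] related memoryless strategies to monotone universal graphs and progress measures. Casares and Ohlmann [18] characterized the ω-regular objectives that admit such strategies. The constructive half of Theorem 2 is an application of their results. The main new step is the converse, which shows that auxiliary value functions cannot substitute for memory.

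## 3 Problem Definition

A **system** has a finite state set $S$, a finite nonempty set of actions at each state, and a label map $\ell:S\to\Sigma$ into a fixed finite alphabet. The label records, for example, which goals and hazards contain the state. We consider three kinds of dynamics, with backups

$$
PV(s)=\begin{cases}
\max_a V(f(s,a)) & \text{deterministic},\\
\max_a\min_d V(f(s,a,d)) & \text{adversarial},\\
\max_a \mathbb E[V(s')\mid s,a] & \text{stochastic}.
\end{cases}
$$

An action is thus a next state, a nonempty set of next states, or a distribution. Deterministic systems are special cases of the other two kinds.

A **task** is an ω-regular set $L\subseteq\Sigma^\omega$. Its value $W_L(s)$ is $1$ if some history-dependent policy guarantees $\ell(s_0)\ell(s_1)\cdots\in L$ from $s_0=s$, and $0$ otherwise. For stochastic dynamics, $W_L(s)$ is the supremum of the probability of this event.

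**Definition 1.** A **Bellman scheme** assigns to every system real functions $V_1,\dots,V_n$, divided into consecutive *blocks*, that satisfy

$$V_j(s)=F_j\big(\ell(s),PV_1(s),\dots,PV_m(s)\big),$$

where $m$ is the last index in the block of $j$. The maps $F_j$ are arbitrary but do not depend on the system. The solution may be selected by any rule such that adding new states to a system leaves the values at the old states unchanged.

The scheme **solves** $L$ if, for some fixed map $G$, every system satisfies

$$W_L(s)=G\big(\ell(s),PV_1(s),\dots,PV_n(s)\big).$$

Its **coupling** is the size of its largest block.

An earlier value $V_i(s)$ is itself a function of these arguments, so $F_j$ and $G$ may also use it.

**Definition 2.** A **monotone decomposition** is a scheme of coupling one in which each $F_j$ is nondecreasing in $PV_j$, and each $V_j$ is either always the least or always the greatest solution of its equation. It is a **reach-avoid decomposition** if every equation has the form

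$$V_j=\min\{g_j,\max\{r_j,PV_j\}\},\tag{1}$$

where $r_j(s)$ and $g_j(s)$ are arbitrary real functions of $\ell(s),PV_1(s),\dots,PV_{j-1}(s)$.

The least solution of (1) is the reach-avoid value. The greatest solution also counts staying safe forever as success. Reach values, avoid values and one-step backups are special cases. Monotone decompositions further include discounted sums and the discounted equations of [7, 8].

Definition 1 asks only for $W_L$. The negative results therefore also apply to real-valued robustness objectives such as those of [1], by restricting the predicates to $\pm1$.

## 4 The Phases of a Task

After a finite word $u$ has been observed, the task that remains is the **residual** $L\cdot u=\{w:uw\in L\}$. Let $Q$ be the finite set of residuals by nonempty words, together with the *trivial* residuals $\varnothing$ and $\Sigma^\omega$. We assume that $Q$ has a nontrivial member. For every task $q$,

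$$W_q(s)=PW_{q\cdot\ell(s)}(s).\tag{2}$$

A **phase** is a maximal set of nontrivial members of $Q$ that can all be reached from one another by reading words. Its **width** is the largest number of its members that are pairwise incomparable under inclusion.

For a residual $q$, let $\Sigma_q=\{\sigma:q\cdot\sigma=q\}$. The **loop task** $q^\circ=q\cap\Sigma_q^\omega$ consists of the words that satisfy $q$ without ever changing the residual.

For example, RAA has two phases, "reach and always avoid" and "always avoid". Each is a single residual. Remaining forever in the first is a failure, and remaining forever in the second is a success.

## 5 The Need for Coupled Value Functions

Consider a robot that may carry one of $k\ge1$ items at a time and must reach a goal empty-handed:

$$L_k=(\mathsf{pick}_1\mathsf{drop}_1+\dots+\mathsf{pick}_k\mathsf{drop}_k)^*\ \mathsf{goal}\ \Sigma^\omega .$$

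This task is definable in LTL. It has one phase, consisting of $q_0=L_k$ and $q_j=\mathsf{drop}_jL_k$ for $1\le j\le k$. At a fork, each of these $k+1$ residuals may call for a different action, whereas a scalar backup reports on only one best action. Solving other equations beforehand does not remove the difficulty.

**Proposition 1.** *Under deterministic dynamics, the least coupling of a scheme that solves $L_k$ is $k+1$.*

Thus, even in the setting of [1], no finite acyclic graph of scalar Bellman equations solves $L_1$.

## 6 Classification of Value Decompositions

We now state the main results. Their proofs are in the appendix.

### 6.1 Decomposition into reach-avoid problems

**Theorem 1.** *A task has a reach-avoid decomposition if and only if every phase consists of a single residual $q$, and:*

*(a) for adversarial dynamics, each $q^\circ$ is $\varnothing$ or $\Sigma_q^\omega$;*

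*(b) for stochastic dynamics, each $q^\circ$ is a possibly empty union of sets $\Sigma_q^*\Delta^\omega$ with $\Delta\subseteq\Sigma_q$.*

The condition in (a) says that $L$ is recognized by a deterministic very weak automaton. This is an automaton whose only cycles are self-loops, and which accepts according to the state where its run settles. The condition in (b) additionally allows "eventually stay in one of these sets". The decomposition in (b) is also exact if the clipping in (1) is moved inside the expectation, as in the stochastic equation of [1]. Necessity is proved for the form (1).

The construction in (a) extends to real-valued objectives. Let $\Sigma$ consist of the subsets of $\{1,\dots,m\}$, and suppose that enlarging letters preserves membership in $L$. This holds for LTL formulas in negation normal form when negated predicates are treated as new predicates.

Given $\rho_1,\dots,\rho_m:S\to[-1,1]$, put $\ell_\theta(s)=\{i:\rho_i(s)\ge\theta\}$. The robustness of a trajectory for $q$ is the largest $\theta\in(-1,1]$ for which its $\ell_\theta$-word is in $q$, or $-1$ if there is none. Let $V_q^*$ be the best robustness that can be guaranteed, and put $\rho_\sigma=\min_{i\in\sigma}\rho_i$. Empty minima are $1$ and empty maxima are $-1$.

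**Corollary 1.** *For adversarial dynamics and under condition (a), for $q=L$ and for each nontrivial residual $q$,*

$$V_q^*=\max\Big\{\max_{\sigma\notin\Sigma_q}\min\{\rho_\sigma,PV^*_{q\cdot\sigma}\},\ \min\big\{\max_{\sigma\in\Sigma_q}\rho_\sigma,\ PV_q^*\big\}\Big\}.$$

*It is the least solution if $q^\circ=\varnothing$, and the greatest otherwise.*

For RAA and RR, these are the Bellman equations of [1].

### 6.2 Decomposition into arbitrary monotone equations

We first isolate the problem posed by one phase $C$ once the later phases have been solved. Let $E$ consist of the trivial residuals and the residuals outside $C$ that are reachable from $C$. A **type** over a set of residuals is an upward-closed subset that contains $\Sigma^\omega$ and omits $\varnothing$.

The *local automaton* has states $C$ and reads letters $(\sigma,Y)$. Here $Y$ is a type over $E$, which lists the later tasks that can currently be won. In state $q$, the automaton

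- accepts if $q\cdot\sigma$ contains a member of $Y$;
- rejects if $q\cdot\sigma$ is contained in a member of $E\setminus Y$;
- otherwise moves to $q\cdot\sigma$, which then lies in $C$.

The **local task** $\Lambda_q$ consists of the words on which the automaton, started at $q$, either accepts or runs forever with the $\Sigma$-components forming a word of $q$. It is ω-regular, and $p\subseteq q$ implies $\Lambda_p\subseteq\Lambda_q$.

A task $\Lambda$ is **positional** if every finite edge-labelled graph without dead ends has a choice of one outgoing edge per vertex with the following property: whenever some path from a vertex spells a word of $\Lambda$, so does the chosen path. For ω-regular tasks, this is equivalent to the controller needing no memory in any two-player game [18, Theorem 3.3].

**Theorem 2.** *Under adversarial dynamics, a task has a monotone decomposition if and only if, for every nontrivial $q\in Q$, either $\Lambda_q$ or its complement is positional. In that case one equation per nontrivial residual suffices.*

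Greatest solutions handle the phases in which the controller needs no memory. Least solutions handle those in which the disturbance needs none.

### 6.3 Optimal coupling and the size of counterexamples

**Theorem 3.** *The least coupling of a scheme that solves $L$ is the largest width of a phase under adversarial dynamics, and the largest cardinality of a phase under stochastic dynamics.*

The criteria of Theorems 1–3 are decidable, because inclusion of ω-regular sets and positionality [18, Theorem 3.2] are decidable.

**Theorem 4.** *Suppose that Proposition 1 or one of Theorems 1–3 excludes a class of schemes for $L$. There is a constant $c=c(L)$ such that every scheme in the class with $b\ge1$ blocks is wrong on a system with at most $cb$ states. For deterministic or adversarial dynamics, it gives the same output at a winning state and a losing state.*

Hence a scheme of the excluded kind that is correct up to $N$ states needs $\Omega(N)$ blocks, even if its equations and discount factors are chosen with knowledge of $N$. This order is attained for $L_k$ under deterministic or adversarial dynamics by unrolling value iteration.

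## 7 Examples

The table shows which decompositions exist for some common tasks. We write $\mathsf F$, $\mathsf G$ and $\mathsf U$ for eventually, always and until.

| Task | Reach-avoid, adversarial | Monotone, adversarial | Reach-avoid, stochastic |
|---|---|---|---|
| RAA, RR | yes | yes | yes |
| $\mathsf{FG}a$ | no | yes | yes |
| $\mathsf{GF}a$, or $\mathsf{GF}a\wedge\mathsf{GF}b$ | no | yes | no |
| Sequential reach-avoid | no | yes | no |
| $(\mathsf{GF}a_1\wedge\mathsf{GF}a_2)\to(\mathsf{GF}b_1\wedge\mathsf{GF}b_2)$ | no | no | no |
| $L_k$ | no | no | no |

**Prefix-independent tasks.** In rows two, three and five, the only nontrivial residual is $L$, and $L^\circ=\Lambda_L=L$. In rows two and three, the task or its complement is a Rabin condition and so is positional [19]. In row five, a vertex with two self-loops labelled $\{a_1,a_2,b_1\}$ and $\{a_1,a_2,b_2\}$ shows that the task is not positional. Self-loops labelled $\{a_1\}$ and $\{a_2\}$ do the same for its complement.

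**Sequential reach-avoid.** Let $H=g_2\,\mathsf U\,(g_2\wedge r_2)$ and $L=g_1\,\mathsf U\,(g_1\wedge r_1\wedge H)$. This is the discrete-time form of the task on which the natural two-step formula fails in [5]. Its phases are $\{H\}$ and $\{L,L\cup H\}$. By Theorem 1, no other finite arrangement of reach-avoid problems repairs the failure.

Both phases are chains, however. The complements of the local tasks are therefore safety objectives with totally ordered residuals, which are positional [16]. A scalar equation of a different form thus solves the task under disturbance. Under stochastic dynamics, two values must be coupled.

## 8 Conclusions

Under disturbance, reach-avoid equations suffice exactly for the deterministic very weak tasks. New monotone scalar equations extend the method exactly to the tasks whose phases are memoryless for one player. Under stochastic dynamics, any task that can return to an earlier, different residual requires coupled values.

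The results concern discrete time, with equations that see the dynamics only through $P$. We have not classified decompositions for deterministic dynamics, general monotone decompositions for stochastic dynamics, or decompositions of differential games.

# Appendix

## Proof Notation

We write $[\cdot]$ for an indicator. We use two standard facts: ω-regular games are determined, and every nonempty ω-regular set contains an ultimately periodic word.

A **move** $x$ over a system is any finite nonempty set of actions leading to its states. It need not be the action set of an existing state. We write $x(V)$ for the corresponding backup of $V$, and identify a state $s$ with the move that goes surely to $s$.

The union $x\vee y$ satisfies $(x\vee y)(V)=\max\{x(V),y(V)\}$. For adversarial dynamics, $x\wedge y=\{\alpha\cup\beta:\alpha\in x,\beta\in y\}$ satisfies $(x\wedge y)(V)=\min\{x(V),y(V)\}$.

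We write $\sigma x$ for a new state with label $\sigma$ and move $x$. By (2),

$$W_q(\sigma x)=x(W_{q\cdot\sigma}).\tag{3}$$

A *cycle spelled by $u$* is a cyclic sequence of new states labelled by the letters of $u$, with $s^+$ denoting the state after $s$. Adding states changes no value at an old state.

Fix a scheme with $b$ blocks. Write $x\equiv_i y$ if $x(V_j)=y(V_j)$ for all $j$ in the first $i$ blocks. This relation is preserved by $\vee$, by $\wedge$, and by prefixing a letter. An **$i$-pair for $q$** is a pair of moves $A\equiv_iB$ with $A(W_q)<B(W_q)$. A phase is **hidden from level $i$** if each of its members has an $i$-pair.

Let $M_0$ be a system containing, for all $p,q\in Q$ with $p\not\subseteq q$, a state $z_{pq}$ whose only trajectory spells a word of $p\setminus q$. Every phase is hidden from level $0$ in $M_0$. All systems in the lower bounds extend $M_0$.

## A Hiding a Phase

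A phase $C$ **resists** a class of schemes if the following holds for every scheme in the class and every $1\le i\le b$. Any system in which $C$ is hidden from level $i-1$ can be extended so that some $q\in C$ has an $i$-pair, using a number of new states bounded in terms of $L$ alone.

**Lemma 1.** *(a) If a nontrivial residual has a $b$-pair, the scheme is wrong on an extension by at most $2|Q|$ states. (b) If a phase resists a class, every scheme in that class is wrong on a system with $O(b)$ states.*

*Proof.* (a) Let $(A,B)$ be a $b$-pair for $q=L\cdot u$, where $1\le|u|\le|Q|$. The states $uA$ and $uB$ have the same label and the same backups, so they receive the same output. By (3), their values $W_L$ differ.

(b) If $(A,B)$ is an $i$-pair for $p\cdot\sigma$, then $(\sigma A,\sigma B)$ is an $i$-pair for $p$. So one $i$-pair in $C$ hides $C$ from level $i$ after adding at most $2|C|$ states. Start from $M_0$, induct on $i$, and apply (a). ∎

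Call $V$ a **critic** for $q$ on a system if, on all its states,

- $W_q=[V\ge\theta]$ for some $\theta$, in the adversarial case;
- $V=\lambda W_q+\kappa$ for some $\lambda>0$ and $\kappa$, in the stochastic case.

**Lemma 2.** *Let the dynamics be adversarial or stochastic. If $q$ has an $(i-1)$-pair but no $i$-pair over a system, then block $i$ contains a critic for $q$ on that system.*

*Proof.* If $V$ is a critic, then $x(V)$ determines $x(W_q)$. Hence the first $i-1$ blocks contain no critic. Suppose that block $i$ contains none either, and let $j$ range over the first $i$ blocks. We construct an $i$-pair.

In the adversarial case, each $j$ has states $s_j,t_j$ with $W_q(s_j)=1$, $W_q(t_j)=0$ and $V_j(s_j)\le V_j(t_j)$. Take

$$A=\bigvee_jt_j,\qquad B=A\vee\bigwedge_js_j .$$

The additional action in $B$ improves no $V_j$, but it wins $q$.

In the stochastic case, subtract the means from the vectors $V_j$ and $W_q$ and normalize them to unit vectors $v_j$ and $w$. Take $v_j=0$ if $V_j$ is constant. Since $v_j\ne w$, the vector $\delta_j=v_j-w$ has sum zero and satisfies $\delta_j\cdot V_j\ge0>\delta_j\cdot W_q$. Let $\mu$ be the uniform distribution. For small $\varepsilon>0$, the moves $A=\{\mu+\varepsilon\delta_j\}_j$ and $B=A\cup\{\mu\}$ form an $i$-pair. ∎

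**Lemma 3.** *A phase resists the schemes of coupling at most $k$ if its width exceeds $k$ (adversarial case) or its cardinality exceeds $k$ (stochastic case).*

*Proof.* If no member has an $i$-pair, then each has a critic in block $i$. Suppose that $p$ and $q$ share a critic.

In the adversarial case, $W_p\le W_q$ or $W_q\le W_p$. The states of $M_0$ then show that $p$ and $q$ are comparable.

In the stochastic case, $W_p$ is an increasing affine function of $W_q$. Both have minimum $0$ and maximum $1$, so they coincide, and $M_0$ shows that $p=q$.

Hence block $i$ has more than $k$ functions, a contradiction. ∎

## B Proof of the Reach-Avoid Theorem

**Lemma 4.** *On a deterministic or adversarial system, let $V$ be the least (greatest) solution of (1). Then $X=[V\ge\theta]$ is the least (greatest) Boolean solution of*

$$X=\min\{[g\ge\theta],\max\{[r\ge\theta],PX\}\}.\tag{4}$$

*The same holds on any newly added group of states, with the older values held fixed.*

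*Proof.* Iterate (1) from a constant strictly below (above) $r$, $g$ and $\theta$. The iterates are monotone and take finitely many values, so they reach $V$. Thresholding commutes with each iteration. The last statement holds because no old equation involves a new state. ∎

**Lemma 5.** *Under adversarial dynamics, a phase that violates the condition of Theorem 1(a) resists reach-avoid decompositions.*

*Proof.* Let $(A,B)$ be an $(i-1)$-pair for $q\in C$, and put $\langle y\rangle=A\vee(B\wedge y)$. For every move $y$,

$$\langle y\rangle\equiv_{i-1}A,\qquad \langle y\rangle(W_q)=y(W_q).$$

So all states with label $\sigma$ and a move $A$, $B$ or $\langle y\rangle$ have the same coefficients $r_\sigma,g_\sigma$ in equation $i$.

*Case 1: $|C|>1$.* Choose $p\in C\setminus\{q\}$ and $\sigma$ with $p\cdot\sigma=q$. Choose a state $z$ with $W_p(z)\ne W_q(z)$. Add the states $\sigma x$ for $x\in\{A,B,\langle z\rangle\}$.

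If $p$ has no $i$-pair, Lemma 2 gives $W_p=[V_i\ge\theta]$. For these three moves, (3) and (4) give

$$x(W_q)=\min\{[g_\sigma\ge\theta],\max\{[r_\sigma\ge\theta],x(W_p)\}\}.$$

The left side differs for $A$ and $B$, so $r_\sigma<\theta\le g_\sigma$. Hence $x(W_q)=x(W_p)$ for all three moves. In particular $A(W_p)=0$ and $B(W_p)=1$, so

$$W_p(z)=\langle z\rangle(W_p)=\langle z\rangle(W_q)=W_q(z),$$

a contradiction.

*Case 2: $C=\{q\}$ and $q^\circ\ne\varnothing,\Sigma_q^\omega$.* Prefixes from $\Sigma_q^*$ do not affect membership in $q$. So there are $u,w\in\Sigma_q^+$ with $u^\omega\notin q$ and $w^\omega\in q$. Add $\sigma A$ and $\sigma B$ for all $\sigma\in\Sigma_q$. Add cycles spelled by $u$ and $w$, in which each state $s$ has the move $\langle s^+\rangle$.

The controller loses by leaving a cycle through $A$, and can ensure a win if the disturbance leaves through $B$. Thus $W_q$ is $0$ on the $u$-cycle and $1$ on the $w$-cycle.

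If $q$ has no $i$-pair, then $W_q=[V_i\ge\theta]$. As in Case 1, $r_\sigma<\theta\le g_\sigma$ for all $\sigma\in\Sigma_q$. On both cycles, (4) now reads $X(s)=X(s^+)$. By Lemma 4, $X$ is the same constant on both, a contradiction. ∎

**Lemma 6.** *If $q^\circ$ is not a union of sets $\Sigma_q^*\Delta^\omega$, then every reach-avoid decomposition with $b$ equations is wrong on a deterministic system with $O(b)$ states.*

*Proof.* There are $u,w\in\Sigma_q^+$ such that $w^\omega\in q$, $u^\omega\notin q$, and every letter of $u$ belongs to the set $\Delta_w$ of letters of $w$. Otherwise $q^\circ$ and $\bigcup_{w^\omega\in q^\circ}\Sigma_q^*\Delta_w^\omega$ would have the same ultimately periodic words, and so be equal.

Let $A_0$ be a state with $W_q=0$. Layer $k$ consists of the states $\sigma A_k$ for $\sigma\in\Delta_w$, and a cycle spelled by $u$ with moves $A_k\vee s^+$. Let $A_{k+1}$ be the join of $A_k$ and all states of layer $k$. Then $W_q=0$ on every layer.

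We claim that $A_k\equiv_jA_j$ for all $k\ge j$. This is trivial for $j=0$, so assume it for $j-1$. Every backup in layer $k$ lies between those of $A_k$ and $A_{k+1}$. Hence, on all layers $k\ge j-1$, the coefficients $r_\sigma,g_\sigma$ of equation $j$ depend only on the label.

Suppose that $\theta=A_{k+1}(V_j)>A_k(V_j)$ for some $k\ge j$. Both $A_k$ and $A_{k-1}$ contribute $0$ to (4), so layers $k$ and $k-1$ have identical Boolean equations. By Lemma 4, layer $k-1$ also contains a state with $V_j\ge\theta$. This contradicts $A_k(V_j)<\theta$ and proves the claim.

Keep layers $0,\dots,b$ and put $A=A_b$. By the claim, $V_j\le A(V_j)$ on layer $b$ for every $j$. Add a cycle spelled by $w$ with moves $A\vee s^+$. We show by induction on $j$ that the same inequality holds on this cycle.

By the induction hypothesis, the cycle has the same coefficients $r_\sigma,g_\sigma$ as layer $b$. Suppose that one of its states has value $\theta>A(V_j)$. Since $V_j(\sigma A)<\theta$, we have $\min\{r_\sigma,g_\sigma\}<\theta$ for all $\sigma\in\Delta_w$. So a state $s$ of the cycle with $V_j(s)\ge\theta$ must have $r_{\ell(s)}<\theta\le g_{\ell(s)}$ and $V_j(s^+)\ge\theta$. This propagates around the cycle.

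Thus (4) reads $X(s)=X(s^+)$ on both the $w$-cycle and the $u$-cycle of layer $b$. But $X$ is $1$ on the former and $0$ on the latter, contrary to Lemma 4.

For any $s$ on the $w$-cycle, $(A,A\vee s)$ is therefore a $b$-pair for $q$. Apply Lemma 1(a). ∎

*Proof of Theorem 1.* Necessity follows from Lemmas 1 and 5 for (a), and from Lemmas 1, 3 and 6 for (b).

For sufficiency, treat each residual $q$ after all other residuals reachable from it. At an *exit state*, meaning one with $\ell(s)\notin\Sigma_q$, set $r(s)=g(s)=PW_{q\cdot\ell(s)}(s)$.

(a) At all other states, set $r=0$ and $g=1$. The least solution of (1) indicates where the controller can force a first exit of value $1$. The greatest also counts never exiting as a win. These equal $W_q$ when $q^\circ=\varnothing$ and $q^\circ=\Sigma_q^\omega$, respectively.

(b) For each $\Delta$ in the union, first compute the greatest solution $X_\Delta$ of (1) with $r=0$ and $g=[\ell\in\Delta]$. This is the maximal probability of keeping the labels in $\Delta$ forever. At non-exit states, set $g=1$ and $r=[X_\Delta=1\text{ for some }\Delta]$. Since $\Delta^\omega\subseteq q$, equation (2) shows that $W_q$ solves (1).

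Let $V$ be any solution, so that $0\le V\le1$. Fix a policy and let $\tau$ be the first exit time. Then $V(s_{\min\{t,\tau\}})$ is a bounded supermartingale. On $\{\tau<\infty\}$, its limit is $W_q(s_\tau)$, which bounds the conditional probability of success.

On a successful trajectory with $\tau=\infty$, the labels stay in some $\Delta$ from some time $T$ on. Fix $\Delta$ and $T$. By Lévy's zero-one law, the conditional probability of this event tends to $1$ almost surely on the event. For $t\ge T$, it is at most $X_\Delta(s_t)$. Since $S$ is finite, eventually $X_\Delta(s_t)=1$, and so $V(s_t)=1$.

Hence $V(s_0)$ is at least the probability of success, and $W_q$ is the least solution. In both parts, (2) gives the output $W_L$. ∎

In (b), every state has $r=g$ or $(r,g)=(0,1)$, and all values lie in $[0,1]$. The clipping therefore commutes with expectation, as claimed in Section 6.1.

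*Proof of Corollary 1.* The equation has the form (1), because $\max\{r,\min\{g,t\}\}=\min\{\max\{r,g\},\max\{r,t\}\}$. By Lemma 4, it suffices to treat each threshold $\theta$ with the labels $\ell=\ell_\theta$, for which $[V_q^*\ge\theta]=W_q$.

The thresholded equation says that $X(s)=1$ exactly when some $\sigma\subseteq\ell(s)$ satisfies one of:

1. $\sigma\notin\Sigma_q$ and $PW_{q\cdot\sigma}(s)=1$;
2. $\sigma\in\Sigma_q$ and $PX(s)=1$.

Since $q\cdot\sigma\subseteq q\cdot\ell(s)$, equation (2) shows that $W_q$ is a solution. Let $X$ be any other.

Suppose $q^\circ=\varnothing$. A state with $W_q=1$ and $X=0$ has its label in $\Sigma_q$ and has $PX=0$. Against a winning policy, the disturbance could stay among such states forever, which is impossible. Thus $W_q\le X$.

Suppose $q^\circ=\Sigma_q^\omega$. From a state with $X=1$, the controller can maintain $X=1$ forever or until alternative 1 holds, and then win $q\cdot\sigma$. The resulting word contains a word of $q$ letter by letter. Thus $X\le W_q$. ∎

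## C Proof of the Monotone Decomposition Theorem

Throughout this section the dynamics are adversarial. We use the following published result. Call a vertex of a labelled graph *good* if every infinite path from it spells a word of $\Lambda$.

**Fact** ([17] together with [18, Theorems 3.3 and 3.9]). *Let $\Lambda\subseteq\Gamma^\omega$ be ω-regular and positional. There is a well-ordered $\Gamma$-labelled graph $U$ such that:*

*(i) $u\ge v\xrightarrow{\gamma}v'\ge u'$ implies $u\xrightarrow{\gamma}u'$;*

*(ii) every countable $\Gamma$-labelled graph without dead ends has a map into $U$ that preserves labelled edges and sends good vertices to good vertices.*

**Lemma 7.** *For such a $\Lambda$, there is a bounded map $F$, nondecreasing in its second argument, with the following property. On $\Gamma$-labelled systems, the greatest solution of $V(s)=F(\gamma(s),PV(s))$ determines $W_\Lambda$ through a fixed nondecreasing map.*

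*Proof.* Add to $U$ a largest vertex $\top$ with all outgoing edges. Let $\mathrm{pre}(\gamma,u')$ be the least $u$ with $u\xrightarrow{\gamma}u'$. By (i), this is nondecreasing in $u'$, and the good vertices are downward closed. Let $\varphi$ be the least solution of

$$\varphi(s)=\mathrm{pre}\big(\gamma(s),\min_a\max_d\varphi(f(s,a,d))\big).\tag{5}$$

Minimizing actions make every trajectory map to a path of $U$. So the controller wins if $\varphi(s)$ is good.

Conversely, map the tree of a policy that wins from $s$ into $U$ by (ii). Let $\psi(t)$ be the least image of a node lying over the state $t$, or $\top$ if there is none. By (i), $\psi$ satisfies (5) with $\ge$ in place of equality. Hence $\varphi\le\psi$, and $\varphi(s)$ is good.

It remains to use real values. Let $U_0$ consist of $\top$ and all values of $\varphi$ on all finite systems. This set is countable and closed under each $\mathrm{pre}(\gamma,\cdot)$. Choose a strictly decreasing $h:U_0\to[0,1]$ with $h(\top)=0$. Let $k(t)$ be the least $u\in U_0$ with $h(u)\le\max\{t,0\}$, and put

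$$F(\gamma,t)=h\big(\mathrm{pre}(\gamma,k(t))\big).$$

This map is nondecreasing in $t$. The solutions of its equation are exactly the images under $h$ of the $U_0$-valued solutions of (5). The greatest is therefore $h\circ\varphi$. ∎

**Lemma 8.** *Let $q_0\in C$ and suppose that $\Lambda_{q_0}$ is not positional. Consider a monotone decomposition in which $V_i$ is a greatest solution. Any system in which $C$ is hidden from level $i-1$ can be extended so that some $q\in C$ has an $i$-pair, using a number of new states bounded in terms of $L$.*

*Proof.* Write $R=C\cup E$, $V=V_i$ and $\equiv$ for $\equiv_{i-1}$. Put $\mathrm{type}(x)=\{q\in R:x(W_q)=1\}$. We proceed in four steps.

**1. What the earlier values detect.** For $p,q\in R$, write $p\prec q$ if, for all moves $A\equiv B$ over the current system,

$$p\in\mathrm{type}(B)\implies q\in\mathrm{type}(A).$$

Adding states can only shrink this relation. Suppose that $p\prec q$, but $p\cdot\sigma\prec q\cdot\sigma$ fails with witnesses $A,B$. Then adding $\sigma A$ and $\sigma B$ destroys $p\prec q$. After at most $|R|^2$ such steps,

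$$p\prec q\implies p\cdot\sigma\prec q\cdot\sigma\quad\text{for all }\sigma.\tag{6}$$

Fix $\prec$ as it now stands. Taking $A=B=z_{pq}$ shows that $p\prec q$ implies $p\subseteq q$. Since $C$ is hidden, $q\prec q$ fails for every $q\in C$.

**2. Moves that conceal a given type.** Let $T$ be a type over $R$, and let $T^-$ be the upward closure of $T\cap E$ in $R$. We construct $A\equiv B$ such that

$$T^-\subseteq\mathrm{type}(A)\subseteq\mathrm{type}(B)=T,\tag{7}$$

$$q\in\mathrm{type}(A)\setminus T^-\implies p\prec q\text{ for some }p\in T.\tag{8}$$

The move $z_T=\bigvee_{p\in T}\bigwedge_{q\in R\setminus T}z_{pq}$ has type $T$. Define $z_{T^-}$ likewise.

Let $N$ be the set of $q\in R$ for which no $p\in T$ has $p\prec q$. It contains $\varnothing$. For $p\in T$ and $q\in N$, choose $A_{pq}\equiv B_{pq}$ with $p\in\mathrm{type}(B_{pq})$ and $q\notin\mathrm{type}(A_{pq})$. Put

$$A'=\bigvee_{p\in T}\bigwedge_{q\in N}A_{pq},\qquad B'=\bigvee_{p\in T}\bigwedge_{q\in N}B_{pq}.$$

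Then $A'\equiv B'$, the type of $B'$ contains $T$, and the type of $A'$ is disjoint from $N$. The moves $A=z_{T^-}\vee(z_T\wedge A')$ and $B=z_{T^-}\vee(z_T\wedge B')$ satisfy (7) and (8).

**3. Embedding a graph that needs memory.** Fix a finite graph witnessing that $\Lambda_{q_0}$ is not positional. Let $Z(v)$ be the set of $q\in C$ such that some path from $v$ spells a word of $\Lambda_q$. It is upward closed in $C$.

For an edge $\eta$ from $v$ to $v'$ with label $(\sigma,Y)$, let $T_\eta$ consist of the $q\in R$ that either

- contain a member of $Y$, or
- lie in $Z(v')$ and are contained in no member of $E\setminus Y$.

This is a type with $T_\eta\cap E=Y$. By the definition of the local automaton, for $q\in C$,

$$q\cdot\sigma\in T_\eta\iff\text{some path beginning with }\eta\text{ spells a word of }\Lambda_q.\tag{9}$$

Take $A_\eta,B_\eta$ from Step 2 for $T_\eta$. Add a state $s_\eta$ with label $\sigma$ and move

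$$x_\eta=A_\eta\vee\Big(B_\eta\wedge\bigvee_{\eta'\text{ leaving }v'}s_{\eta'}\Big).$$

Then $x_\eta\equiv A_\eta$, and $\mathrm{type}(x_\eta)\subseteq T_\eta$ by (7).

For the reverse inclusion, let $q\in T_\eta$. If $q\in T_\eta^-$, the controller wins through $A_\eta$. Otherwise $q\in Z(v')$, and the controller follows a path from $v'$ that spells a word of $\Lambda_q$. At each step, it combines the next state of the path with an action of the current $B$ that wins the current residual. Such an action exists by (7) and (9). There are three outcomes:

- If the disturbance leaves the path, the controller wins from there.
- If the local automaton accepts, the controller switches to the current $A$ and wins.
- If neither happens, the resulting word lies in $q$.

Thus $\mathrm{type}(x_\eta)=T_\eta$, so $W_q(s_\eta)=[q\cdot\sigma\in T_\eta]$.

For each vertex $v$, let $\pi(v)$ be an outgoing edge $\eta$ that maximizes $V(s_\eta)$. Add a second copy $s'_\eta$ of each state, with the same label and the move

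$$A_\eta\vee(B_\eta\wedge s'_{\pi(v')}).$$

This move is also equivalent to $A_\eta$, so the earlier values enter the equations at $s'_\eta$ and $s_\eta$ identically. Assigning the value $V(s_\eta)$ to $s'_\eta$ therefore gives a solution of equation $i$. Since $V$ is the greatest solution,

$$V(s'_\eta)\ge V(s_\eta).\tag{10}$$

**4. The greedy choice would be optimal.** Suppose that no $q\in C$ has an $i$-pair over this system. By Lemma 2, $V$ is a critic for every $q\in C$. By (9), (10) and the choice of $\pi$,

$$q\in Z(v)\implies W_q(s_{\pi(v)})=W_q(s'_{\pi(v)})=1.\tag{11}$$

Let $q_0\in Z(v_0)$, and follow $\pi$ through vertices $v_t$ and edges $\eta_t$ with labels $(\sigma_t,Y_t)$. We show that this path spells a word of $\Lambda_{q_0}$, which contradicts the choice of the graph.

By (9) and (11), a run of the local automaton started at time $t$ in $Z(v_t)$ never rejects. If the run from $q_0$ accepts, we are done. So assume that it runs forever, through states $q_t$.

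Call $(t,p)$ *admissible* if $p\in Z(v_t)$ and $p\subseteq q_t$. The run $p=p_t,p_{t+1},\dots$ from an admissible pair lies below the run of $q_0$. It never accepts either, and so stays in $C$ forever.

Suppose that $p_{m+1}\in\mathrm{type}(A_{\eta_m})$ for some $m\ge t$. Since the run does not accept, $p_{m+1}\notin T^-_{\eta_m}$. By (8), there is $p'\in T_{\eta_m}$ with $p'\prec p_{m+1}$. As $p'\subseteq p_{m+1}$, we also have $p'\notin T^-_{\eta_m}$, and hence $p'\in Z(v_{m+1})$. So $(m+1,p')$ is admissible. By (6), its run is strictly smaller than the run of $p$ at all later times.

Starting from $(0,q_0)$, this descent can occur fewer than $|C|$ times. We obtain an admissible $(t,p)$ with $p_{m+1}\notin\mathrm{type}(A_{\eta_m})$ for all $m\ge t$.

By (11), some policy wins $p$ from $s'_{\eta_t}$. Let the disturbance choose the next primed state whenever it can. The policy can never use an action of $A_{\eta_m}$, because none wins the current residual. So the trajectory is $s'_{\eta_t},s'_{\eta_{t+1}},\dots$, and

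$$\sigma_t\sigma_{t+1}\cdots\in p\subseteq q_t.$$

Hence the path spells a word of $\Lambda_{q_0}$. ∎

*Proof of Theorem 2.* We first record a symmetry between the players. For a move $x$, let $x^*$ consist of the sets of successors that meet every action of $x$. Then $x^*(V)=-x(-V)$. Moves with the same backup may be identified, since each action of one contains an action of the other. With this identification, $x^{**}=x$.

Choosing an action of $x^*$ amounts to choosing replies to all actions of $x$. By determinacy, dualizing every move and complementing the task therefore replaces $W_L$ by $1-W_L$. Replacing $F_j(\sigma,t)$ by $-F_j(\sigma,-t)$, and exchanging least with greatest, replaces each $V_j$ by $-V_j$. Under these operations, $i$-pairs correspond to $i$-pairs. Each local task is complemented, after renaming $Y$ as the set of complements of the members of $E\setminus Y$. Thus Lemmas 7 and 8 also hold with least solutions, when their hypotheses are placed on the complementary task.

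*Necessity.* If neither $\Lambda_q$ nor its complement is positional, Lemma 8 and its dual show that the phase of $q$ resists monotone decompositions. Apply Lemma 1.

*Sufficiency.* Treat each phase after the others reachable from it. Relabel the states by

$$\gamma(s)=\big(\ell(s),\{e\in E:PW_e(s)=1\}\big).$$

By induction, each nontrivial $e\in E$ has $W_e$ equal to a fixed nondecreasing function of an earlier value. Such functions commute with $P$, so $\gamma(s)$ is determined by $\ell(s)$ and the earlier backups.

With these labels, $W_{\Lambda_q}=W_q$. Indeed, a policy that wins $q$ never causes the local automaton to reject, and so wins $\Lambda_q$. Conversely, a policy that wins $\Lambda_q$ wins $q$ if, upon acceptance, it switches to winning the member of $Y$ responsible. Lemma 7 or its dual now supplies one equation for each $q\in C$. Finally, (2) gives $W_L$. ∎

## D Proofs of the Coupling and Size Theorems

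*Proof of Theorem 3.* The lower bounds follow from Lemmas 1 and 3. For the upper bounds, use one block per phase, placed after the blocks of the other phases reachable from it.

In the stochastic case, take the block $\{W_q:q\in C\}$ and use (2).

In the adversarial case, Dilworth's theorem partitions $C$ into as many chains $D$ as its width. Take $V_D=\sum_{q\in D}W_q$. If $q$ is the $m$-th largest member of $D$, then $W_q=[V_D\ge m]$, and so $PW_q=[PV_D\ge m]$. Equation (2) expresses each $V_D$, and $W_L$, in the required form. ∎

*Proof of Proposition 1.* The block $\{W_{q_0},\dots,W_{q_k}\}$ gives the upper bound. For the lower bound, we show that the phase resists coupling at most $k$ using deterministic moves only.

Given an $(i-1)$-pair $(A,B)$ for $q_0$, add the states

$$a_j=\mathsf{drop}_jA,\quad b_j=\mathsf{drop}_jB\quad(1\le j\le k),\qquad a_0=\mathsf{pick}_1a_1,\quad b_0=\mathsf{pick}_1b_1.$$

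Then $a_j\equiv_{i-1}b_j$ for each $j$, and $b_j$ is the only one of these states that wins $q_j$.

For each function in block $i$, mark one of these $2k+2$ states at which it is largest. Some $b_j$ is unmarked. Let $y$ be the join of all these states, and let $x$ be the join of all but $b_j$. Removing $b_j$ changes no earlier backup, because $a_j$ remains. It changes no backup in block $i$, because the marked states remain. So $(x,y)$ is an $i$-pair for $q_j$. Apply Lemma 1. ∎

*Proof of Theorem 4.* Each exclusion above was obtained from Lemma 1(b) or Lemma 6. Both produce a system with $O(b)$ states, where the constant depends only on $L$. Both end with the two states of Lemma 1(a), which receive the same output but have different values. ∎
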